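# On the Bayes Turnpike of ResNets Trained with Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a ResNet with the soft cross-entropy as a stage cost yields a turnpike on which every training label is fitted, including the wrong ones. This paper determines what an optimal network does before it gets there. For wide ReLU blocks and $D$ noisy samples in $\mathbb R^n$, $n\ge3$, we prove that it first follows a different turnpike, on which the hidden layers predict the smoothed Bayes posterior on unseen data and the weights have rank one. It memorizes the noise after $(1+o(1))\frac{n+3}{2n\omega}\log D$ layers, where $\omega$ is determined explicitly by the noise level and the weight decay. We also compute the optimal value to leading order and the critical depth below which memorization does not occur. Suitably cropping the trained network gives a consistent classifier.

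**Keywords:** Optimal control · Dissipativity · Turnpike property · Label noise · Memorization

## 1 Introduction

A Residual Network (ResNet) is a discrete-time control system in which time is the layer index and the inputs are the weights. Charging the loss at every layer turns training into an Optimal Control Problem (OCP) with a stage cost. Its solutions tend to spend most layers near a minimizer of the loss, which is called the turnpike property (Esteve et al., 2020; Esteve-Yagüe and Geshkovski, 2023; Faulwasser et al., 2024).

Püttschneider and Faulwasser (2024) develop this theory for classification. They show that the cross-entropy with smoothed labels is minimized on parallel lines, one per class, and that the training OCP is strictly dissipative with respect to these lines. Under a reachability assumption they deduce a turnpike, and they propose to crop the layers spent on it. Püttschneider et al. (2025, 2026) obtain loss bounds and loss turnpikes for standard architectures with early exits. These turnpike estimates concern a fixed training set, and their constants depend on it.

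Püttschneider and Faulwasser motivate label smoothing by label noise. On their turnpike, however, each sample lies on the line of its *observed* label. We therefore ask: **at which layer does the optimal network memorize the noise, and what does it compute until then?** Experiments with ordinary training suggest that wrong labels are fitted in late layers (Baldock et al., 2021; Stephenson et al., 2021), although this is disputed (Maini et al., 2023). Memorization theory bounds the size or the weights of some interpolating network (Hardt and Ma, 2017; Vardi et al., 2022; Hernández and Zuazua, 2024; Yang and Yang, 2026). It does not describe the hidden layers of an optimal one.

In this paper, we answer the question for wide ReLU blocks. Let $F>0$ be the Bayes value of the loss and $r$ the weight decay. Define $\omega>0$ and two depths by

$$
2r\big((\omega-1)e^\omega+1\big)=F,\qquad k_{\rm mem}=\frac{n+3}{2n}\,\frac{\log D}{\omega},\qquad N_{\rm crit}=\frac{n+3}{n}\,\frac{re^\omega}{F}\log D. \tag{1}
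$$

An optimal network of depth below $N_{\rm crit}$ never fits the noise. A deeper one is asymptotically Bayes optimal at almost all of its first $k_{\rm mem}$ layers and then moves to the turnpike of Püttschneider and Faulwasser. Both depths are exact up to $o(\log D)$. We assume neither reachability nor smoothness of the posterior, and the result covers all nearly optimal solutions.

The proof matches an upper and a lower bound on the cost, including the leading constant. This precision is needed: bounds up to a constant factor would allow the network to give up early accuracy in order to memorize sooner. The lower bound combines the zonoid approximation theorem (Matoušek, 1996; Siegel, 2023), brought to neural networks by Bach (2017), with layerwise covering as in Bartlett et al. (2017). The upper bound uses bump interpolants as in Rakhlin and Zhai (2019) and the Sobolev embedding of Mao et al. (2024). It also borrows from Boix-Adsera (2025) the idea of computing at a small scale and amplifying at logarithmic cost. We carry out this amplification along the minimizer lines, where the loss cannot see it.

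Section 2 states the training problem. Section 3 derives a dissipation inequality with non-constant storage, and Section 4 constructs networks that attain it. Section 5 proves the turnpike results, and Section 6 concludes.

## 2 ResNet Training with Noisy Labels

### 2.1 Optimal Control Formulation

Consider $C\ge2$ classes and states in $\mathbb R^n$ with $n\ge C$. We use the residual block from the MNIST experiment of Püttschneider and Faulwasser (2024),

$$
T_u(x)=x+A_2\,\sigma(A_1x+b_1)+b_2,\qquad \sigma(t)=\max\{0,t\},
$$

with $h$ hidden neurons and input $u=(A_1,b_1,A_2,b_2)$. The norm $\|\cdot\|$ is the Euclidean norm of all entries. The first $k$ layers compute $\Psi_k=T_{u_{k-1}}\circ\dots\circ T_{u_0}$, with $\Psi_0=\mathrm{id}$.

Let $p(x)$ be the softmax of the first $C$ components of $x$. The smoothed label $q(y)$ gives probability $p_d\in(1/C,1)$ to class $y$ and $(1-p_d)/(C-1)$ to each other class. The soft cross-entropy, normalized to have minimum zero, is

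$$
\ell(x,y)=\mathrm{KL}\big(q(y)\,\|\,p(x)\big).
$$

It is $2$-Lipschitz in $x$ and at most $\log C+2\|x\|$. Moreover, $p(x+tv)=p(x)$ for all $t\in\mathbb R$, where $v=C^{-1/2}(1,\dots,1,0,\dots,0)^\top$ has $C$ nonzero entries.

Given samples $(X^i,Y^i)$, write $L_D(\Psi)=\frac1D\sum_{i=1}^D\ell(\Psi(X^i),Y^i)$. For $r>0$, $\gamma\ge0$ and depth $N\ge1$, the training OCP is

$$
V_N=\min_{u_0,\dots,u_{N-1}}J_N,\qquad J_N=\sum_{k=0}^{N-1}\Big(L_D(\Psi_k)+r\|u_k\|^2\Big)+\gamma L_D(\Psi_N). \tag{2}
$$

The minimum exists because $J_N$ is continuous and coercive. An input sequence is called *$\zeta$-optimal* if $J_N\le V_N+\zeta$.

### 2.2 Label Noise and the Bayes Loss

**Assumption 1 (Noisy data and wide blocks).** The samples are independent copies of a pair $(X,Y)$. The feature $X$ has a bounded density supported in the unit ball of $\mathbb R^n$, where $n\ge3$. The label $Y\in\{1,\dots,C\}$ is not almost surely a function of $X$. The width satisfies $h\ge3D$. □

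This assumption holds throughout. Define the smoothed posterior and the Bayes loss by

$$
\eta(x)=\mathbb E[q(Y)\mid X=x],\qquad F=\mathbb E\,\mathrm{KL}\big(q(Y)\,\|\,\eta(X)\big).
$$

Since $q$ is injective, $F>0$. Conditioning on $X$ shows that every probability-valued predictor $\hat p$ satisfies

$$
\mathbb E\,\mathrm{KL}\big(q(Y)\,\|\,\hat p(X)\big)=F+\mathbb E\,\mathrm{KL}\big(\eta(X)\,\|\,\hat p(X)\big). \tag{3}
$$

We measure performance on a fresh sample by

$$
L(\Psi)=\mathbb E\,\ell(\Psi(X),Y),\qquad R(\Psi)=\mathbb E\,\|p(\Psi(X))-\eta(X)\|_1^2 .
$$

With $\omega$ the unique positive solution in (1), put

$$
\beta=\frac{n+3}{2n}\in\big(\tfrac12,1\big],\qquad a=e^\omega-1,\qquad \varphi=2re^\omega .
$$

Then $\varphi\omega=F+2ra$ and $N_{\rm crit}F=\varphi\beta\log D$. In particular, $N_{\rm crit}=(1+2ra/F)\,k_{\rm mem}$.

The letter $K$ denotes positive constants that may change from line to line. They depend only on $n,C,p_d,r,\gamma$ and the law of $(X,Y)$. We always take $D$ sufficiently large. *With high probability* means on an event, determined by the sample alone, whose probability tends to one as $D\to\infty$. All such statements are uniform in $N$ and $h$.

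## 3 Dissipativity before Memorization

We show that fitting the noise requires a definite amount of expansion, and we compute the lowest price at which expansion can be obtained.

### 3.1 The Price of Gain

Define the gain of a block and the accumulated gain by

$$
w(u)=\log\max\{1,\operatorname{Lip}T_u\},\qquad \tau_k=\sum_{l<k}w(u_l).
$$

The most economical blocks will turn out to be the rank-one amplifiers

$$
\mathbb U^\star=\big\{u\;\big|\;A_1=\nu z^\top,\ A_2=z\nu^\top,\ b_1=0,\ b_2=0,\ \|z\|=1,\ \|\nu\|^2=a\big\}.
$$

**Lemma 2 (Price of gain).** Let $\delta(u)=F+r\|u\|^2-\varphi\,w(u)$. Every block satisfies $w(u)\le\log(1+\|u\|^2/2)$ and $\delta(u)\ge0$. Moreover,

$$
|w(u)-\omega|\le K\big(\delta(u)+\sqrt{\delta(u)}\big),\qquad \min\{1,\operatorname{dist}(u,\mathbb U^\star)^2\}\le K\delta(u). \tag{4}
$$

□

*Proof.* Write $w=w(u)$ and $\delta=\delta(u)$. If $w=0$, then $\delta\ge F$ and all claims hold. Suppose that $w>0$.

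The map $T_u$ is continuous and piecewise affine. Hence there are a diagonal matrix $S$ with entries in $\{0,1\}$ and unit vectors $z,z'$ such that $z'^\top(I+A_2SA_1)z=e^w$. Put $\nu=A_1z$, $\nu'=A_2^\top z'$ and $d=\|u\|^2-2(e^w-1)$. Expanding the squares gives

$$
\begin{aligned}
d={}&\big(\|\nu\|^2+\|\nu'\|^2-2\nu'^\top S\nu\big)+\|z-z'\|^2\\
&+\|A_1-\nu z^\top\|^2+\|A_2-z'\nu'^\top\|^2+\|b_1\|^2+\|b_2\|^2 .
\end{aligned}\tag{5}
$$

Comparing componentwise, the first bracket is at least $\|\nu-\nu'\|^2/2$. Thus $d\ge0$, which is the asserted bound on $w$.

Let $\chi(t)=e^t-1-t\ge0$. Substituting the expression for $F$ from (1) yields

$$
\delta=r\,d+\varphi\,\chi(w-\omega)\ge0 .
$$

The first bound in (4) now follows from $|t|\le\chi(t)+\sqrt{2\chi(t)}$. For $t\ge0$ this inequality holds because $\chi(t)\ge t^2/2$. For $t=-y<0$ it reads $(1-e^{-y})^2\le2(e^{-y}-1+y)$, which follows by differentiating in $y$.

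For the second bound we may assume $\delta\le1$. Then $d\le K\delta$ and $|w-\omega|\le K\sqrt\delta$, so $\big|\|u\|^2-2a\big|\le K\sqrt\delta$. In particular, $\|\nu'\|\le K$. By (5), the block $u'=(\nu z^\top,0,z\nu^\top,0)$ satisfies $\|u-u'\|\le K\sqrt\delta$. Rescaling $\nu$ gives

$$
\operatorname{dist}(u',\mathbb U^\star)\le\big|\|u'\|-\sqrt{2a}\big|\le K\sqrt\delta . \qquad\blacksquare
$$

### 3.2 Networks of Small Gain Cannot Fit the Noise

The exponent $\beta$ enters through the following known result.

**Lemma 3 (Zonoid approximation; Siegel, 2023, Theorem 1).** There is a constant $K$, depending only on $n$, with the following property. For every probability measure $\mu$ on the unit sphere $S^n\subset\mathbb R^{n+1}$ and every $m\ge1$, some probability measure $\mu'$ on $S^n$ with at most $m$ atoms satisfies

$$
\sup_{\xi\in S^n}\Big|\int|\theta^\top\xi|\,d\mu(\theta)-\int|\theta^\top\xi|\,d\mu'(\theta)\Big|\le Km^{-\beta}.
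$$

□

**Lemma 4 (Covering one block).** Let $U\ge1$ and $0<\varepsilon\le1/2$. There is a finite set $\mathcal T$ of continuous maps $\mathbb R^n\to\mathbb R^n$ with

$$
\log\#\mathcal T\le K(U/\varepsilon)^{1/\beta}\log(U/\varepsilon)
$$

such that, for every block of any width with $\|u\|^2\le U$, some $\tilde T\in\mathcal T$ satisfies $\|T_u(x)-\tilde T(x)\|\le\varepsilon(1+\|x\|)$ on $\mathbb R^n$. □

*Proof.* Put $\xi=(x,1)$ and use $\sigma(t)=(t+|t|)/2$. Each component of $T_u(x)-x$ takes the form

$$
c^\top\xi+c_+\int|\theta^\top\xi|\,d\mu_+(\theta)-c_-\int|\theta^\top\xi|\,d\mu_-(\theta),
$$

where $\mu_\pm$ are probability measures on $S^n$, $\|c\|\le2U$ and $0\le c_\pm\le2U$. Apply Lemma 3 with $m=\lceil(KU/\varepsilon)^{1/\beta}\rceil$ and absorb the weights into the atoms. By homogeneity in $\xi$, the component lies within $\varepsilon\|\xi\|/(2n)$ of

$$
c^\top\xi+\sum_{j=1}^m|\theta_j^\top\xi|-\sum_{j=1}^m|\theta_j'^\top\xi|,\qquad \|\theta_j\|,\|\theta_j'\|\le2U .
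$$

Rounding all coefficients to a grid of mesh $\varepsilon/(Km)$ adds an error of at most $\varepsilon\|\xi\|/(2n)$. There are at most $(KUm/\varepsilon)^{Km}$ rounded maps. ∎

Set

$$
M=\big\lceil(\varphi\beta+3)\max\{1/r,\,2/F\}\log D\big\rceil,\qquad \Lambda=\beta\log D-15\log\log D .
$$

Let $\mathcal N$ be the class of all networks $\Psi_k$, of any width, with $k\le M$, with $\|u_l\|^2\le M$ for all $l<k$, and with $\tau_k\le\Lambda$.

**Lemma 5 (Noise floor).** There is a constant $K_0$ such that, with high probability,

$$
L_D(\Psi)\ge F+\tfrac12R(\Psi)-\frac{K_0}{\log D}\qquad\text{for all }\Psi\in\mathcal N .
$$

□

*Proof.* We first cover $\mathcal N$. Take $\mathcal T$ from Lemma 4 with $U=M$ and $\varepsilon=e^{-\Lambda}M^{-4}$. Given $\Psi_k\in\mathcal N$, replace each block by its approximation. Let $x_l$ and $\tilde x_l$ be the original and the approximate trajectory of a point of the unit ball.

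Since $\|T_{u_l}(0)\|\le M/2+\sqrt M\le M$, we have $\|x_{l+1}\|\le e^{w(u_l)}\|x_l\|+M$. Therefore $1+\|x_l\|\le2M^2e^{\tau_l}$. Furthermore,

$$
\|x_{l+1}-\tilde x_{l+1}\|\le e^{w(u_l)}\|x_l-\tilde x_l\|+\varepsilon\big(1+\|x_l\|+\|x_l-\tilde x_l\|\big).
$$

The scaled errors $d_l=e^{-\tau_l}\|x_l-\tilde x_l\|$ thus satisfy $d_0=0$ and $d_{l+1}\le(1+\varepsilon)d_l+2M^2\varepsilon$. As $\varepsilon M\le1$, this gives

$$
\|x_k-\tilde x_k\|\le6M^3\varepsilon e^{\Lambda}=6/M. \tag{6}
$$

The compositions of at most $M$ elements of $\mathcal T$ form a set $\tilde{\mathcal N}$ that does not depend on the sample. Using $1\le1/\beta<2$, we obtain

$$
\log\#\tilde{\mathcal N}\le KM\,(M^5e^\Lambda)^{1/\beta}\log D\le K\,D\,(\log D)^{-3}. \tag{7}
$$

Next we clip the loss. Put $\kappa=1/\log D$, let $p'=(1-\kappa)p+\kappa/C$ componentwise, and let $\ell'(x,y)=\mathrm{KL}(q(y)\|p'(x))$. Then $0\le\ell'\le\log(C/\kappa)$ and $\ell'\le\ell+2\kappa$. Each ratio $p_c(x)/p_c(\tilde x)$ is at most $e^{2\|x-\tilde x\|}$. The same is then true for $p'$, so $\ell'$ is $2$-Lipschitz. Write $L_D'$ and $L'$ for the corresponding averages.

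For fixed $\tilde\Psi\in\tilde{\mathcal N}$, Hoeffding's inequality gives

$$
\mathbb P\big(L_D'(\tilde\Psi)<L'(\tilde\Psi)-\kappa\big)\le\exp\Big(-\frac{2D}{(\log D)^2\log^2(C\log D)}\Big).
$$

By (7), with high probability none of these events occurs. Then (6) implies $L_D(\Psi)\ge L'(\Psi)-K\kappa$ for all $\Psi\in\mathcal N$. Finally, (3), Pinsker's inequality and $\|p-p'\|_1\le2\kappa$ give $L'(\Psi)\ge F+R(\Psi)/2-K\kappa$. ∎

### 3.3 Dissipativity with the Gain as Storage

Define the loss slack $\Delta_k=L_D(\Psi_k)-F+K_0/\log D$.

**Proposition 6 (Strict dissipativity).** With high probability, every input sequence satisfies, at each layer with $\Psi_k\in\mathcal N$,

$$
L_D(\Psi_k)+r\|u_k\|^2=\varphi\tau_{k+1}-\varphi\tau_k+\Delta_k+\delta(u_k)-\frac{K_0}{\log D}, \tag{8}
$$

where $\Delta_k\ge R(\Psi_k)/2$ and $\delta(u_k)\ge\min\{1,\operatorname{dist}(u_k,\mathbb U^\star)^2\}/K$. □

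*Proof.* The identity follows from the definitions of $\Delta_k$ and $\delta$. The inequalities are Lemmas 5 and 2. ∎

Up to its last term, (8) is a strict dissipation relation with storage $\varphi\tau$. It is strict with respect to the Bayes posterior and the nonzero inputs $\mathbb U^\star$. To obtain a turnpike from it, we need a network whose entire cost is essentially the stored amount $\varphi\Lambda$.

## 4 Reachability at the Sharp Cost

### 4.1 Approximation and Interpolation by One Block

By positive homogeneity, a neuron $c\,\sigma(\theta^\top x-b)$ with $c\in\mathbb R^n$ can be realized with squared parameter norm $2\|c\|\,\|(\theta,b)\|$. The next lemma is a case of the embedding theorem of Mao et al. (2024). We include its short proof. Put $s=(n+3)/2$.

**Lemma 7 (Ridge representation).** For every $g\in C_c^\infty(\mathbb R^n)$ there is a signed measure $\mu$ on $S^{n-1}\times[-2,2]$, with total variation $|\mu|\le K\|g\|_{H^s}$, such that $g(x)=\int\sigma(\theta^\top x-b)\,d\mu(\theta,b)$ for $\|x\|\le1$. □

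*Proof.* Fourier inversion in polar coordinates gives $g(x)=\int_{S^{n-1}}g_\theta(\theta^\top x)\,d\theta$ with the real functions

$$
g_\theta(t)=\tfrac12(2\pi)^{-n}\int_{\mathbb R}\hat g(\rho\theta)\,|\rho|^{n-1}e^{i\rho t}\,d\rho .
$$

By Plancherel's theorem,

$$
\int_{S^{n-1}}\|g_\theta\|_{H^2(\mathbb R)}^2\,d\theta\le K\int_{\mathbb R^n}|\hat g(\xi)|^2\|\xi\|^{n-1}(1+\|\xi\|^2)^2\,d\xi\le K\|g\|_{H^s}^2 .
$$

For $|t|\le1$, Taylor's formula reads

$$
g_\theta(t)=g_\theta(-1)\big(\sigma(t+2)-\sigma(t+1)\big)+g_\theta'(-1)\,\sigma(t+1)+\int_{-1}^1g_\theta''(b)\,\sigma(t-b)\,db .
$$

The coefficients have total mass at most $K\|g_\theta\|_{H^2(\mathbb R)}$. Integrate over $\theta$ and apply the Cauchy–Schwarz inequality. ∎

Our error terms are expressed through

$$
E_D=\log\log D+\min_u\Big\{\|u\|^2+\big(L(T_u)-F\big)\log D\Big\}, \tag{9}
$$

where the minimum runs over blocks with $D$ neurons. This number is deterministic.

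**Lemma 8 (Size of the error term).** We always have $E_D=o(\log D)$. If $\log\eta(X)$ almost surely equals a smooth function on $\mathbb R^n$ evaluated at $X$, then $E_D=O(\log\log D)$. □

*Proof.* The bounded measurable map $f(x)=(\log\eta(x),0)\in\mathbb R^n$ has $L(f)=F$. Shallow ReLU networks are dense in the continuous functions on the ball (Leshno et al., 1993), and hence in $L^1$ of the law of $X$. Approximate $f(x)-x$ in this space. Since $\ell$ is Lipschitz, for each $\varepsilon>0$ some fixed block has $L(T_u)\le F+\varepsilon$. This proves the first claim.

In the smooth case, apply Lemma 7 to each component of $f(x)-x$, multiplied by a cutoff. Sample $\lfloor D/n\rfloor$ neurons per component independently from the normalized total variation measure. The sample averages define a block with $\|u\|^2\le K$ and expected squared $L^2$ error at most $K/D$. Some realization therefore has $L(T_u)\le F+K/\sqrt D$. ∎

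The second case includes a common noise model, in which the clean classes occupy disjoint compact sets and labels are flipped with class-dependent probabilities.

**Lemma 9 (Label code).** With high probability there is a function $G(x)=\sum_{j=1}^{D+1}c_j\,\sigma(\theta_j^\top x-b_j)$, with $\|\theta_j\|=1$ and $|b_j|\le2$, such that

$$
G(X^i)=Y^i\quad\text{for all }i,\qquad \sum_j|c_j|\le KD^\beta\log D .
$$

□

*Proof.* Let $\rho_i=\frac12\min_{j\ne i}\|X^i-X^j\|\le1$. The density bound gives $\mathbb P(\rho_i<t)\le KDt^n$. Since $n\ge3$, with high probability all $\rho_i$ are at least $1/D$. For $1\le m\le n$,

$$
\mathbb E\big[\rho_i^{-m}\mathbf 1_{\{\rho_i\ge1/D\}}\big]\le D^{m/n}+KD\int_{1/D}^{D^{-1/n}}t^{n-m-1}\,dt\le KD^{m/n}\log D .
$$

By Markov's inequality, with high probability,

$$
\sum_i\rho_i^{-m}\le D^{1+m/n}\log^2D,\qquad m=1,\dots,n. \tag{10}
$$

Fix a smooth function $\psi$ supported in the open unit ball with $\psi(0)=1$, and put

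$$
g(x)=\sum_iY^i\,\psi\big((x-X^i)/\rho_i\big).
$$

The summands have disjoint supports. Hence $g(X^i)=Y^i$, and $\|g\|_{H^j}^2\le K\sum_i\rho_i^{n-2j}$ for integers $0\le j\le s+1$.

If $n$ is odd, take $j=s$ and use (10) with $m=3$. If $n$ is even, then $n\ge4$. In this case use $\|g\|_{H^s}^2\le\|g\|_{H^{s-1/2}}\|g\|_{H^{s+1/2}}$ and (10) with $m=2$ and $m=4$. Either way, $\|g\|_{H^s}\le KD^\beta\log D$.

Let $\mu$ be given by Lemma 7. The vector $(Y^i)_i/|\mu|$ lies in the convex hull of the compact set of vectors $\pm(\sigma(\theta^\top X^i-b))_i\in\mathbb R^D$. By Carathéodory's theorem, $D+1$ of them suffice. ∎

### 4.2 Amplification along the Minimizer Lines

**Proposition 10 (Cost of reachability).** With high probability, for all $N\ge1$,

$$
V_N\le\min\{NF,\ \varphi\beta\log D\}+KE_D .
$$

Moreover, zero training loss is reachable in $k_{\rm mem}+K\log\log D$ layers. □

*Proof.* Let $u^\circ$ attain the minimum in (9), and write $T^\circ=T_{u^\circ}$. Then $\|u^\circ\|^2\le E_D\le\log D$, so the loss of $T^\circ$ is at most $K\log D$ on the unit ball. Since $T^\circ$ is deterministic, Chebyshev's inequality shows that, with high probability,

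$$
L_D(T^\circ)\le L(T^\circ)+\frac1{\log D}\le F+\frac{2E_D}{\log D}. \tag{11}
$$

Also $L_D(\mathrm{id})\le K$. For $N\le N_{\rm crit}$, the sequence $(u^\circ,0,\dots,0)$ therefore costs at most $NF+KE_D$.

It remains to achieve the cost $\varphi\beta\log D+KE_D$. Let $\Pi=I-vv^\top$ and $m=\lceil\log(D^\beta\log D)/\omega\rceil$. The construction has three phases.

*Writing.* The first block computes

$$
x\mapsto\Pi\,T^\circ(x)+e^{-m\omega}G(x)\,v .
$$

It consists of the neurons of $u^\circ$ with their outputs and $b_2$ projected by $\Pi$, two neurons for $-vv^\top x$, and the $D+1$ neurons of Lemma 9. Its width is $2D+3\le h$. Its squared norm is at most

$$
\|u^\circ\|^2+4+Ke^{-m\omega}D^\beta\log D\le KE_D .
$$

*Amplifying.* Each of the next $m$ blocks computes $x\mapsto x+a\,v\,\sigma(v^\top x)$ and has squared norm $2a$. After $j$ of them, sample $i$ is at

$$
\Pi\,T^\circ(X^i)+e^{(j-m)\omega}\,Y^i\,v .
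$$

The softmax is invariant along $v$, so the training loss equals $L_D(T^\circ)$ throughout this phase.

*Reading.* Sample $i$ now has $v^\top x=Y^i$. Fix a continuous piecewise affine map $H:\mathbb R\to\mathbb R^n$ with $H(y)=(\log q(y),0)$ for $y=1,\dots,C$. One block computes

$$
x\mapsto x-\sigma(x)+\sigma(-x)+H(v^\top x)=H(v^\top x),
$$

and its width and squared norm are at most $K$. After this block the training loss is zero, and all further inputs are set to zero.

By (11), the stage costs of this infinite sequence sum to at most

$$
m(F+2ra)+KE_D=\varphi\omega m+KE_D\le\varphi\beta\log D+KE_D .
$$

Truncating at depth $N$ removes nonnegative terms and adds a terminal cost of at most $\gamma K$. ∎

## 5 Turnpikes under Label Noise

We can now state the main result.

**Proposition 11 (Bayes turnpike and memorization depth).** Let Assumption 1 hold. With high probability, for all $N\ge1$,

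$$
\big|V_N-\min\{NF,\ \varphi\beta\log D\}\big|\le KE_D . \tag{12}
$$

Furthermore, let $0\le\zeta\le\log D$ and $E=E_D+\zeta$. Every $\zeta$-optimal solution of (2) satisfies one of the following alternatives.

**(i) Two turnpikes.** There is a layer $k^\star\le N$ with $|k^\star-k_{\rm mem}|\le K\sqrt{E\log D}$ such that

$$
\sum_{k<k^\star}\Big(|L_D(\Psi_k)-F|+R(\Psi_k)+\min\{1,\operatorname{dist}(u_k,\mathbb U^\star)^2\}\Big)\le KE, \tag{13}
$$

$$
\sum_{k^\star\le k<N}\Big(L_D(\Psi_k)+\|u_k\|^2\Big)\le KE. \tag{14}
$$

**(ii) No memorization.** We have $L_D(\Psi_k)\ge F-K_0/\log D$ for all $k\le N$, and

$$
\sum_{k<N}\Big(|L_D(\Psi_k)-F|+R(\Psi_k)+\|u_k\|^2\Big)\le KE .
$$

Alternative (i) holds if $N\ge N_{\rm crit}+KE$. Alternative (ii) holds if $N\le N_{\rm crit}-KE$. □

*Proof.* We work on the events of Lemma 5 and Proposition 10. A $\zeta$-optimal solution satisfies

$$
J_N\le\min\{NF,\ \varphi\beta\log D\}+KE_D+\zeta\le(\varphi\beta+2)\log D, \tag{15}
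$$

where the last step uses Lemma 8. The choice of $M$ then gives $\|u_k\|^2\le M$ for all $k$.

Let $k^\star$ be the first index $k\le N$ with $\tau_k>\Lambda$, and put $k^\star=N$ if there is none. If $k^\star>M$, then $\Psi_0,\dots,\Psi_{M-1}\in\mathcal N$. Lemma 5 would give $J_N\ge MF/2$, contradicting (15). Hence $k^\star\le M$, and $\Psi_k\in\mathcal N$ for all $k<k^\star$. For these layers,

$$
R(\Psi_k)\le2\Delta_k,\qquad |L_D(\Psi_k)-F|\le\Delta_k+\frac{K_0}{\log D}, \tag{16}
$$

and the terms $K_0/\log D$ sum to at most $K$.

*Case 1: $\tau_{k^\star}>\Lambda$.* Summing (8) over $k<k^\star$ gives

$$
J_N\ge\varphi\Lambda-K+\varphi(\tau_{k^\star}-\Lambda)+\sum_{k<k^\star}\big(\Delta_k+\delta(u_k)\big)+\sum_{k^\star\le k<N}\big(L_D(\Psi_k)+r\|u_k\|^2\big). \tag{17}
$$

The last three terms are nonnegative. By (15) and the definition of $\Lambda$, each of them is at most $KE$. Together with (4) and (16), this proves (13) and (14). It also gives $|\tau_{k^\star}-\beta\log D|\le KE$. By (4) and the Cauchy–Schwarz inequality,

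$$
|\omega k^\star-\tau_{k^\star}|\le\sum_{k<k^\star}|w(u_k)-\omega|\le K\big(E+\sqrt{ME}\big)\le K\sqrt{E\log D}.
$$

Thus (i) holds.

*Case 2: $\tau_N\le\Lambda$.* Here $k^\star=N\le M$, so also $\Psi_N\in\mathcal N$. By the definition of $\Delta_k$,

$$
J_N\ge NF-K+\sum_{k<N}\big(\Delta_k+r\|u_k\|^2\big). \tag{18}
$$

By (15), the sum is at most $KE$. Lemma 5 and (16) now give (ii).

Applied to an optimal solution, (17) and (18) yield the lower bound in (12). The upper bound is Proposition 10.

Finally, recall that $\varphi\beta\log D=N_{\rm crit}F$. In Case 1, (15) and (17) force $N\ge N_{\rm crit}-KE$. In Case 2, (15) and (18) force $N\le N_{\rm crit}+KE$. Enlarging $K$ proves the last two assertions. ∎

For any fixed tolerance, all but $O(E)$ layers in alternative (i) are thus close to one of the two regimes in Table 1.

**Table 1.** The two turnpikes of a deep optimal network.

| | Bayes turnpike | Interpolation turnpike |
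|---|---|---|
| Layers | $k<k^\star$ | $k\ge k^\star$ |
| Training loss | $F$ | $0$ |
| Prediction | $\eta(X)$ on fresh data | $q(Y^i)$ on training data |
| Inputs | rank one, $\lVert u_k\rVert^2=2a$ | $0$ |
| Storage | $\varphi\tau_k$ | constant |

Three consequences are worth noting.

1. By (12), the best depth-independent bound on the value is $(1+o(1))\frac{n+3}{n}re^\omega\log D$. This bound is the constant $\hat V$ in the turnpike estimate of Püttschneider and Faulwasser (2024).
2. Fix $\varepsilon\in(0,F)$ and let $N\ge N_{\rm crit}+KE_D$. By (13) and (14), an optimal network has $(1+o(1))k_{\rm mem}$ layers with training loss above $\varepsilon$. The leading term does not depend on $\varepsilon$, so the loss falls abruptly on the scale $\log D$.
3. Depths between $k_{\rm mem}$ and $N_{\rm crit}$, away from the error windows, suffice for interpolation by Proposition 10. Optimal networks of these depths nevertheless do not interpolate. For small $F/r$ this range is long, since $\omega\sim\sqrt{F/r}$ and $N_{\rm crit}/k_{\rm mem}\sim2\sqrt{r/F}$.

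The first turnpike also gives a cropping rule that requires neither validation data nor knowledge of $F$.

**Corollary 12 (Consistent cropping).** Let $N\ge\log D$ and consider any $E_D$-optimal solution. Let $\hat k$ minimize $L_D(\Psi_k)$ over

$$
\mathcal K=\Big\{k<N\;\Big|\;\sum_{l<k}\|u_l\|^2\le\log D\Big\}.
$$

With high probability, $R(\Psi_{\hat k})\le KE_D/\log D$. In particular, the misclassification probability of $\Psi_{\hat k}$ converges in probability to the Bayes error for $(X,Y)$. □

*Proof.* For $k\in\mathcal K$, Lemma 2 gives $\tau_k\le\frac12\log D\le\Lambda$. Hence $k<k^\star$, with $k^\star$ as in the preceding proof.

We claim that $\#\mathcal K\ge(\log D)/K$. In Case 2, all $k<N$ belong to $\mathcal K$. In Case 1, the bound $w(u)\le\log(1+\|u\|^2/2)$ implies $\|u\|^2\le K(1+\delta(u))$. Therefore $\sum_{l<k}\|u_l\|^2\le K(k+E_D)$ for $k\le k^\star$. Since $k^\star\ge k_{\rm mem}/2$ and $E_D=o(\log D)$, the claim follows.

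In both cases $\sum_{k<k^\star}\Delta_k\le KE_D$, so

$$
R(\Psi_{\hat k})\le2\Delta_{\hat k}=2\min_{k\in\mathcal K}\Delta_k\le KE_D/\log D .
$$

Each $\eta_c(x)$ is the same increasing affine function of $\mathbb P(Y=c\mid X=x)$. If $\hat c$ maximizes a probability vector $\hat p$, then $\max_c\eta_c-\eta_{\hat c}\le\|\hat p-\eta\|_1$. The excess misclassification probability is therefore at most $K\sqrt{R(\Psi_{\hat k})}$, which tends to zero by Lemma 8. ∎

## 6 Conclusions

With noisy labels, dissipative training of a sufficiently deep and wide ResNet has two turnpikes. On the first, the network predicts the Bayes posterior while its layers keep amplifying the state, so a flat loss curve need not indicate idle layers. On the second, it fits the observed labels. We have determined, to leading order, the layer at which the switch occurs, the depth required for it to occur, and the optimal cost. Removing only the second turnpike keeps the noise memorized, whereas cropping within the first, as in Corollary 12, is consistent.

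The results are asymptotic in $D$ for fixed $n$, and the lower-order terms have not been optimized. They concern nearly global minimizers and make no claim about training algorithms or about the test error after memorization. Narrow blocks, smooth activations and the planar case $n=2$ are not covered.

## References

Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research* 18(19).

Baldock, R., H. Maennel, and B. Neyshabur (2021). Deep learning through the lens of example difficulty. *NeurIPS*.

Bartlett, P., D. Foster, and M. Telgarsky (2017). Spectrally-normalized margin bounds for neural networks. *NeurIPS*.

Boix-Adsera, E. (2025). On the inductive bias of infinite-depth ResNets and the bottleneck rank. arXiv:2501.19149.

Esteve, C., B. Geshkovski, D. Pighin, and E. Zuazua (2020). Large-time asymptotics in deep learning. arXiv:2008.02491.

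Esteve-Yagüe, C. and B. Geshkovski (2023). Sparsity in long-time control of neural ODEs. *Systems & Control Letters* 172, 105452.

Faulwasser, T., A.-J. Hempel, and S. Streif (2024). On the turnpike to design of deep neural networks: Explicit depth bounds. *IFAC Journal of Systems and Control* 30, 100290.

Hardt, M. and T. Ma (2017). Identity matters in deep learning. *ICLR*.

Hernández, M. and E. Zuazua (2024). The cost of simultaneous controllability and regularized learning in deep ReLU networks. arXiv:2409.06555.

Leshno, M., V. Lin, A. Pinkus, and S. Schocken (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 861–867.

Maini, P., M. Mozer, H. Sedghi, Z. Lipton, J. Z. Kolter, and C. Zhang (2023). Can neural network memorization be localized? *ICML*.

Mao, T., J. W. Siegel, and J. Xu (2024). Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv preprint.

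Matoušek, J. (1996). Improved upper bounds for approximation by zonotopes. *Acta Mathematica* 177, 55–73.

Püttschneider, J. and T. Faulwasser (2024). On dissipativity of cross-entropy loss in training ResNets. arXiv:2405.19013.

Püttschneider, J., S. Heilig, A. Fischer, and T. Faulwasser (2025). Towards an optimal control perspective of ResNet training. arXiv:2506.21453.

Püttschneider, J., S. Heilig, A. Fischer, and T. Faulwasser (2026). Towards an optimal control foundation of early exits – Turnpikes and ResNets. arXiv:2611.05120.

Rakhlin, A. and X. Zhai (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.

Siegel, J. W. (2023). Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

Stephenson, C., S. Padhy, A. Ganesh, Y. Hui, H. Tang, and S. Chung (2021). On the geometry of generalization and memorization in deep neural networks. *ICLR*.

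Vardi, G., G. Yehudai, and O. Shamir (2022). On the optimal memorization power of ReLU neural networks. *ICLR*.

Yang, X. and Y. Yang (2026). Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589.
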